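# Optimal Non-Adaptive Subsampling for Sparse Graphon Model Selection via Overlapping Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling lowers the cost of model selection on large networks. We determine how many node pairs must be examined, and how to choose them, when the candidates are two fixed, disjoint, compact classes of bounded graphons and the known sparsity parameter satisfies $\rho\to0$ and $n\rho\to\infty$. Let $\tau$ be the least integer such that trees of matching number at most $\tau$ separate the classes, with $\tau=\infty$ if no trees do. The critical number of pairs for non-adaptive subsampling has order $\rho^{-2+1/\tau}$. For finite $\tau$, an overlapping partition of $1/\rho$ nodes, combined with a rule based on tree counts, has the optimal error exponent up to constants at every budget from the critical one to $\rho^{-2}$. This is the training layout of NETCROP, and its parameters do not depend on the candidates. For two fixed graphons with finite $\tau$, partitions with nested overlaps attain the optimal limiting error at the critical budget exactly. Disjoint subnetworks can require polynomially more pairs. If $n\rho^{3/2}\to\infty$, two or more adaptive rounds give a critical budget of either $\rho^{-1}$ or $\rho^{-3/2}$, and we determine which.

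## 1 Introduction

The analysis of a network usually starts with a choice among models such as stochastic blockmodels (SBMs), degree corrected blockmodels (DCBMs) and random dot product graphs (RDPGs). Cross-validation is a general tool for this choice. Chen and Lei (2018) split the nodes, Li, Levina and Zhu (2020) split the node pairs, and Yang, Chen and Yang (2025) add a penalty to obtain selection consistency. Chakrabarty, Sengupta and Chen (2025) reduce the computation with NETCROP, which trains on several subnetworks that share a set of overlap nodes. The overlap serves to align the estimates from different subnetworks.

The theory of NETCROP takes every subnetwork to have order $n$ nodes, and its overlap size is set by an empirical rule. This leaves open the questions behind the method. How small can a subsample be and still identify the model? Among all ways of choosing node pairs, is an overlapping partition a good one?

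Earlier work treats particular schemes or particular models. Bickel, Chen and Levina (2011) fit sparse graphons through subgraph counts, and Lunde and Sarkar (2023) justify node subsampling for inference. Klusowski and Wu (2018) compare subgraph and neighbourhood sampling for counting motifs. Budgeted sampling has been studied for community recovery (Yun and Proutière, 2014; Basu et al., 2026) and for planted subgraphs (Rácz and Schiffer, 2020; Huleihel, 2026). The closest optimality result known to us is that of Mardia, Verchand and Wein (2024), who optimize over all non-adaptive query patterns for low-degree tests of a planted clique. We know of no such result for general sparse graphon models.

In this paper, we solve the problem for any two fixed, disjoint, compact classes of bounded graphons, with known sparsity $\rho\to0$ and $n\rho\to\infty$. The cost is the number $Q$ of node pairs examined. The answer depends on the models through one index $\tau$, the matching number of the trees needed to tell them apart.

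1. Non-adaptive selection becomes possible at $Q\asymp\rho^{-2+1/\tau}$, and each exponent $1,\frac32,\frac53,\ldots,2$ occurs. For finite $\tau$, the best error exponent between this budget and $\rho^{-2}$ has order $Q^\tau\rho^{2\tau-1}$. One overlapping partition, determined by $Q$ and $\rho$, attains that order for all such problems (Theorem 1).
2. For two fixed graphons with finite $\tau$, nested overlaps lose nothing at the critical budget, not even a constant. For $\tau\ge2$ we identify the optimal limiting error (Theorem 2).
3. Overlap has a statistical role beyond alignment. Disjoint subnetworks can need almost the square of the optimal budget (Theorem 3).
4. If $n\rho^{3/2}\to\infty$, two or more adaptive rounds leave only the exponents $1$ and $\frac32$ (Theorem 4).

These results concern the layout of the subsample. Our selection rules use subgraph counts, and we make no claim about the cross-validation loss of NETCROP.

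The proofs build on several known ideas. Matching subgraph counts is a standard route to lower bounds, used for example by Klusowski and Wu (2018). Graphs made of a clique and a set of hubs are extremal for subgraph counts (Alon, 1981; Janson, Oleszkiewicz and Ruciński, 2004). The scale $\rho^{-3/2}$ is the cost of finding a triangle by adaptive queries (Conlon et al., 2019).

Section 2 describes the designs and the index. Section 3 computes the index for common selection tasks. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Methodology

We begin with notation. A *graphon* is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Let $\xi_1,\ldots,\xi_n$ be independent and uniform on $[0,1]$. Given these, the entries $A_{ij}$, $i<j$, of the adjacency matrix are independent $\mathrm{Bernoulli}(\rho W(\xi_i,\xi_j))$ variables. The degree function and the density of a graph $F$ are
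$$D_W(x)=\int_0^1W(x,y)\,dy,\qquad t(F,W)=E\prod_{ab\in E(F)}W(\xi_a,\xi_b).$$
Graphons with the same densities are identified, and convergence of graphons means convergence of all densities.

We write $e(F)$ for the number of edges of $F$. The matching number $\nu(T)$ of a tree $T$ is its largest number of disjoint edges. By König's theorem, this is also the size of its smallest vertex cover. Total variation distance is denoted by $\mathrm{TV}$, and $p(a;\lambda)=e^{-\lambda}\lambda^a/a!$. Positive constants $c,C$ may depend on the candidate models, but not on $n$, $\rho$ or $Q$.

### 2.1 Subsampling Designs

A *non-adaptive design* with budget $Q$ is a set $M$ of at most $Q$ node pairs, chosen independently of the network. Only the $A_{ij}$ with $ij\in M$ are observed. An *$r$-round design* examines at most $Q$ pairs in $r$ batches, each of which may depend on earlier answers. The case $r=\infty$ is fully sequential.

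The *risk* of a design for selecting between classes $\mathcal W_0$ and $\mathcal W_1$ is
$$R(M)=\inf_{\hat k}\Big\{\sup_{W\in\mathcal W_0}P_W(\hat k=1)+\sup_{W\in\mathcal W_1}P_W(\hat k=0)\Big\}.$$
Guessing has risk one. A sequence $Q^*$ is the *critical budget* of a family of designs if the least risk in the family tends to one when $Q/Q^*\to0$ and to zero when $Q/Q^*\to\infty$.

### 2.2 The Index of a Model Selection Problem

A *witness* for $(W_0,W_1)$ is a connected graph $F$ with $t(F,W_0)\ne t(F,W_1)$. Define
$$\tau(W_0,W_1)=\min\{\nu(T):T\text{ is a witness and a tree}\},\qquad \tau=\sup_{W_0\in\mathcal W_0,\,W_1\in\mathcal W_1}\tau(W_0,W_1),$$
with $\min\emptyset=\infty$. The pairs of infinite index are the fractionally isomorphic graphons of Grebík and Rocha (2022).

For compact classes the supremum is attained. If $\tau<\infty$, there are also a finite set $\mathcal T$ of trees with $\nu(T)\le\tau$ and an $\eta>0$ such that
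$$\max_{T\in\mathcal T}|t(T,W_0)-t(T,W_1)|\ge\eta\quad\text{for all }W_0\in\mathcal W_0,\ W_1\in\mathcal W_1.\tag{1}$$
Both facts follow from Lemma S1.

### 2.3 Overlapping Partitions under a Budget

An *overlapping partition* consists of disjoint node sets $S_0,S_1,\ldots,S_s$. It examines every pair inside each subnetwork $S_0\cup S_q$. Algorithm 1 sets the sizes from the budget and gives a selection rule.

> **Algorithm 1: Model selection from an overlapping partition**
>
> **Input:** $\rho$, a budget $Q\le\rho^{-2}$, the two classes, the trees $\mathcal T$ in (1), and a small constant $\varepsilon>0$.
>
> 1. Draw $N=\lfloor1/\rho\rfloor$ nodes. Use $o=\lfloor Q\rho/2\rfloor$ of them as $S_0$, and split the others into parts of size at most $o$. Call this design $M_Q$ (it is empty if $o=0$).
> 2. For each $T\in\mathcal T$:
>    - Fix a smallest vertex cover of $T$. Choose disjoint node sets $B_a$, $a\in V(T)$. For $a$ in the cover, take $\lfloor\varepsilon o\rfloor$ nodes of $S_0$. For other $a$, take $\lfloor\varepsilon N\rfloor$ drawn nodes outside $S_0$.
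>    - A *copy* of $T$ is a choice of one node from each $B_a$ such that all edges of $T$ are present. Let $X_T^*$ be the largest number of node-disjoint copies.
>    - Set $\hat t(T)=X_T^*/m_T$, where $m_T=\rho^{e(T)}\prod_a|B_a|$.
> 3. Return the class containing a minimizer of $\max_{T\in\mathcal T}|\hat t(T)-t(T,W)|$.

At most $oN$ examined pairs touch $S_0$, and at most $oN/2$ lie inside the parts. Hence $|M_Q|\le Q$.

### 2.4 Remarks on the Design

The $1/\rho$ drawn nodes span a network of bounded average degree, which contains order $1/\rho$ copies of a fixed tree. A copy is observed once a vertex cover of it falls in $S_0$. Each node is in $S_0$ with probability of order $Q\rho^2$. So order $\rho^{-1}(Q\rho^2)^{\nu(T)}$ copies are observed, however many leaves $T$ has.

Only pairs touching $S_0$ are used, so the parts may be single nodes. The design is then a rectangular block, as in Chen and Lei (2018), restricted to $1/\rho$ columns.

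## 3 Model Selection for Blockmodels and RDPGs

The SBMs with at most $K$ communities form a compact class. So do the RDPGs of dimension at most $d$, whose latent positions lie in the unit ball and have nonnegative inner products.

**Proposition 1.**

(a) *$\tau(W_0,W_1)=1$ if and only if $D_{W_0}(\xi)$ and $D_{W_1}(\xi)$ have different laws. In particular, a graphon whose degree law has more than $K$ support points has index $1$ against the SBMs with at most $K$ communities.*

(b) *Consider an RDPG with latent position $X\in\mathbb R^d$, $d\ge2$, and put $\tilde X=E[X\mid X^\top EX]$. If $E\tilde X\tilde X^\top$ is nonsingular, the model has index $2$ against the RDPGs of dimension less than $d$.*

(c) *Consider a DCBM whose degree parameters are independent of the communities, with connectivity matrix $B$ and proportions $\pi$ satisfying $B\pi=b\mathbf 1$. It has index $\infty$ against the one-community model with connectivity $b$ and the same degree parameters.*

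(d) *Every positive integer is the index of a pair of SBMs.*

Part (c) includes the planted partition model in the SBM simulations of Chakrabarty, Sengupta and Chen (2025). Theorems 1 and 4 turn these indices into the following critical budgets.

| Task | Index | Non-adaptive | Two rounds, if $n\rho^{3/2}\to\infty$ |
|---|---|---|---|
| Degree correction or number of communities, as in (a) | $1$ | $\rho^{-1}$ | $\rho^{-1}$ |
| RDPG dimension, as in (b) | $2$ | $\rho^{-3/2}$ | $\rho^{-1}$ |
| Balanced communities, as in (c), with $B$ nonconstant | $\infty$ | $\rho^{-2}$ | $\rho^{-3/2}$ |

## 4 Theoretical Results

The lower bounds share one idea. The network is a thinning of an Erdős–Rényi graph whose law does not depend on $W$. Unless the examined part of that graph contains a witness, the two models give the data the same probability.

**Assumption 1.** *The classes $\mathcal W_0$ and $\mathcal W_1$ are nonempty, compact, disjoint and independent of $n$. The sparsity parameter is known, with $\rho\to0$ and $n\rho\to\infty$.*

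### 4.1 Theory for Non-Adaptive Designs

**Theorem 1.** *Under Assumption 1, the critical budget of non-adaptive designs is $\rho^{-2+1/\tau}$. More precisely, the following hold for large $n$, where the infimum is over non-adaptive designs with budget $Q$.*

(a) *If $\tau<\infty$, $Q\le\rho^{-2}$ and $I=Q^\tau\rho^{2\tau-1}$, then*
$$\exp(-CI-C\rho^{1/\tau})\le\inf_MR(M)\le R(M_Q)\le C\exp(-cI).$$

(b) *If $\tau=\infty$, then $\inf_MR(M)\ge1-C(Q\rho^2)^{3/2}$. A single subnetwork on $N\ge C/\rho$ nodes has risk at most $Ce^{-cN}$.*

Thus a vanishing fraction of the nodes always suffices under Assumption 1. For finite $\tau$, the subsample can be collected before the candidate models are known.

### 4.2 Theory at the Critical Budget

To optimize constants, we let the subnetworks use different shares of the overlap. A *nested overlap design* has overlap nodes $u_1,\ldots,u_o$, other nodes $y_1,y_2,\ldots$, and integers $N_1\ge\cdots\ge N_o\ge b\ge0$. It examines all pairs inside the overlap, the pairs $u_iy_l$ with $l\le N_i$, and all pairs inside $\{y_1,\ldots,y_b\}$. So one part of size $b$ uses the whole overlap, and each remaining node uses an initial segment of it.

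For $2\le\tau<\infty$, the limiting risk is described by a Poisson process. A *skeleton* is a tree $H$ with vertices labelled heavy or light, subject to two conditions.

- Each component of the forest induced by the light vertices either has a perfect matching, or is a single vertex of degree at least two in $H$. Such a single vertex is a *connector*.
- If there are $h$ heavy vertices and $2j$ light vertices other than connectors, then $h+j=\tau$.

There are finitely many skeletons up to isomorphism, and we fix one of each. A *profile* consists of a measure $\mu$ on $(0,\infty)$ and a number $\beta\ge0$ with $\int\delta\,d\mu+\beta\le1$. It describes a design with about $Q\rho\,\mu(d\delta)$ overlap nodes having $\delta/\rho$ partners, and with $\beta Q$ pairs in the large part. For $\theta>0$, put
$$w(H,d\delta)=\frac{\theta(2\beta)^j}{|\mathrm{Aut}\,H|}\prod_{z\text{ connector}}\ \min_{u\sim z}\delta_u\ \prod_{u\text{ heavy}}\mu(d\delta_u).$$
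Let $\Pi_W$ be the law of the Poisson process of triples $(H,\delta,a)$, $a\in\{0,1,\ldots\}^h$, with intensity
$$w(H,d\delta)\;E\Big[\prod_{yz\in E(H)}W(\xi_y,\xi_z)\prod_{u\text{ heavy}}p\big(a_u;\delta_uD_W(\xi_u)\big)\Big].\tag{2}$$
Define $\mathcal R(\mu,\beta)=1-\mathrm{TV}(\Pi_{W_0},\Pi_{W_1})$. Let $\mathcal R_*(\theta)$ be its infimum over profiles with finitely supported $\mu$.

**Theorem 2.** *Let Assumption 1 hold with $\mathcal W_0=\{W_0\}$, $\mathcal W_1=\{W_1\}$ and $\tau<\infty$. Suppose $Q^\tau\rho^{2\tau-1}\to\theta\in(0,\infty)$. Among designs with budget $Q$,*
$$\inf_{M\text{ nested overlap}}R(M)-\inf_{M\text{ non-adaptive}}R(M)\to0.$$
*If $\tau\ge2$, both infima converge to $\mathcal R_*(\theta)$.*

The proof rearranges an arbitrary design. Nodes with order $1/\rho$ partners keep their number of partners, but their partner sets are made nested. All other pairs are gathered into one subnetwork. In the limit, this does not lower the frequency of any informative component.

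### 4.3 Theory for Subnetworks without Overlap

Define $v$ in the same way as $\tau$, with the number of vertices in place of the matching number. Then $v\ge2\tau$, and $v$ is finite whenever $\tau$ is.

**Theorem 3.** *Under Assumption 1 with $\tau<\infty$, the critical budget of non-adaptive designs made of node-disjoint complete subnetworks, of any number and sizes, is $\rho^{-2+2/v}$.*

The gap from Theorem 1 can be large. Take the one-community DCBM $W_0(x,y)=\psi(x)\psi(y)$ with $\psi(\xi)$ uniform on $[1/2,1]$. Its densities are $t(T,W_0)=\prod_aE\psi^{\deg(a)}$. Replacing the law of $\psi$ by its $K$-point Gaussian quadrature preserves $2K-1$ moments and gives a rank-one SBM with $K$ communities. Every witness then has a vertex of degree at least $2K$.

Hence disjoint subnetworks need at least order $\rho^{-2+2/(2K+1)}$ pairs to tell $W_0$ from the SBMs with at most $K$ communities. By Proposition 1(a), an overlapping partition needs order $\rho^{-1}$.

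### 4.4 Theory for Adaptive Designs

**Theorem 4.** *Let Assumption 1 hold, let $n\rho^{3/2}\to\infty$, and fix $2\le r\le\infty$. If every pair in $\mathcal W_0\times\mathcal W_1$ has a witness that is a tree of radius at most $r$, the critical budget of $r$-round designs is $\rho^{-1}$. Otherwise it is $\rho^{-3/2}$, and two rounds attain it.*

## 5 Discussion

Under Assumption 1, one index determines the cost of model selection by non-adaptive subsampling. For finite index, a rate-optimal layout uses order $1/\rho$ nodes, with an overlap that is a fraction of order $Q\rho^2$ of them. As the budget grows to $\rho^{-2}$, this layout becomes comparable to a single subnetwork, which is rate-optimal for infinite index.

The results have limits. Cost is measured in examined pairs, and access through adjacency lists is a different problem. The classes are fixed, so shrinking signals, growing numbers of communities and unbounded degree parameters are not covered. We have not found the optimal constant for $\tau=\infty$, or the adaptive budgets in general when $n\rho^{3/2}$ is bounded. It is also open whether a rule based on held-out prediction error can attain Theorem 1.

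## References

Alon, N. (1981). On the number of subgraphs of prescribed type of graphs with a given number of edges. *Israel J. Math.* 38, 116–130.

Basu, S., Mukherjee, M., Oettershagen, L. and Thejaswi, S. (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.

Bickel, P. J., Chen, A. and Levina, E. (2011). The method of moments and degree distributions for network models. *Ann. Statist.* 39, 2280–2301.

Borgs, C., Chayes, J., Cohn, H. and Ganguly, S. (2021). Consistent nonparametric estimation for heavy-tailed sparse graphs. *Ann. Statist.* 49, 1904–1930.

Borgs, C., Chayes, J. and Lovász, L. (2010). Moments of two-variable functions and the uniqueness of graph limits. *Geom. Funct. Anal.* 19, 1597–1619.

Chakrabarty, S., Sengupta, S. and Chen, Y. (2025). Network cross-validation and model selection via subsampling. arXiv:2504.06903.

Chen, K. and Lei, J. (2018). Network cross-validation for determining the number of communities in network data. *J. Amer. Statist. Assoc.* 113, 241–251.

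Conlon, D., Fox, J., Grinshpun, A. and He, X. (2019). Online Ramsey numbers and the subgraph query problem. In *Building Bridges II*. Springer.

Grebík, J. and Rocha, I. (2022). Fractional isomorphism of graphons. *Combinatorica* 42, 365–404.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 13–20.

Huleihel, W. (2026). Fundamental limits of query-based subgraph detection. arXiv:2607.17118.

Janson, S., Oleszkiewicz, K. and Ruciński, A. (2004). Upper tails for subgraph counts in random graphs. *Israel J. Math.* 142, 61–92.

Klusowski, J. M. and Wu, Y. (2018). Counting motifs with graph sampling. *Conference on Learning Theory*.

Li, T., Levina, E. and Zhu, J. (2020). Network cross-validation by edge sampling. *Biometrika* 107, 257–276.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

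Lunde, R. and Sarkar, P. (2023). Subsampling sparse graphons under minimal assumptions. *Biometrika* 110, 15–32.

Mardia, J., Verchand, K. A. and Wein, A. S. (2024). Low-degree phase transitions for detecting a planted clique in sublinear time. *Conference on Learning Theory*.

McDiarmid, C. and Reed, B. (2006). Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures Algorithms* 29, 549–557.

Mendelsohn, N. S. and Dulmage, A. L. (1958). Some generalizations of the problem of distinct representatives. *Canad. J. Math.* 10, 230–241.

Rácz, M. Z. and Schiffer, B. (2020). Finding a planted clique by adaptive probing. *ALEA* 17, 775–790.

Yang, B., Chen, Y. and Yang, Y. (2025). Penalized network cross-validation for nested models by edge-sampling. arXiv:2506.14244.

Yun, S.-Y. and Proutière, A. (2014). Community detection via random and adaptive sampling. *Conference on Learning Theory*.

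## Appendix: Proofs of Theoretical Results

### A.1 Preliminary Lemmas

**Lemma S1.** *Suppose a family of graphs contains a witness for every pair from two compact classes. Then a finite subfamily separates all these pairs by a common margin $\eta>0$.*

*Proof.* The sets $\{|t(F,W_0)-t(F,W_1)|>1/k\}$, over $F$ in the family and $k\ge1$, are an open cover of the product of the classes. Take a finite subcover. ∎

Fix $L\ge1$ and write $A_{ij}=Y_{ij}Z_{ij}$. Here the $Y_{ij}$ are independent $\mathrm{Bernoulli}(L\rho)$ variables, independent of everything else. Given $\xi$, the $Z_{ij}$ are independent $\mathrm{Bernoulli}(W(\xi_i,\xi_j)/L)$ variables. Let $G^+$ be the graph of examined pairs with $Y_{ij}=1$. An edge of $G^+$ is *positive* if $A_{ij}=1$ and *negative* otherwise. We take $L=1$ unless stated otherwise.

**Lemma S2.** *For any design, adaptive or not, and any $(W_0,W_1)\in\mathcal W_0\times\mathcal W_1$,*
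$$R(M)\ge P_{W_0}(G^+\text{ contains no witness for }(W_0,W_1)).$$

*Proof.* Revealing $G^+$ cannot increase the risk. Condition on the internal randomness of the design. Consider a possible record in which $q$ pairs are examined, $G^+=F$, and the positive edges form $G$. By inclusion–exclusion, its probability is
$$(L\rho)^{e(F)}(1-L\rho)^{q-e(F)}\sum_{G\subseteq F'\subseteq F}(-1)^{e(F')-e(G)}L^{-e(F')}t(F',W).$$
Densities multiply over components. So this probability is the same under $W_0$ and $W_1$ when $F$ contains no witness. The sum of the two errors of any rule is at least the total mass of such records. ∎

**Lemma S3.** *Let $T$ be a tree with $\nu(T)\ge k\ge1$, and let $u$ be a vertex. Then $T$ has a subtree on $2k$ vertices that contains $u$ and has a perfect matching. It also has a subtree $T'$ on $2k-1$ vertices that contains $u$ and such that $T'-u$ has a perfect matching.*

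*Proof.* Root $T$ at $u$. Take a maximum matching that minimizes the total depth of the matched vertices. If a matched vertex had an unmatched parent, rematching it to that parent would lower the total depth. So the matched vertices form a subtree containing $u$. A deepest vertex of this subtree is the only child of its partner. Delete such pairs until $2k$ vertices remain.

In the resulting tree, start at $u$ and follow matching and non-matching edges alternately, for as long as possible. The path ends with a matching edge at a leaf $z$. Exchange the two kinds of edges along the path and delete $z$ to obtain $T'$. ∎

We also use two counting bounds. A graph with at most $Q$ edges has
$$\text{at most }(2Q)^k\text{ embeddings of any }2k\text{-vertex graph with a perfect matching},\tag{S1}$$
$$\text{at most }(2Q)^{\ell/2}\text{ cycles of length }\ell.\tag{S2}$$
For (S1), the images of the matching edges determine the embedding. For (S2), the number of cycles is at most $\sum_i|\lambda_i|^\ell$, where the adjacency eigenvalues satisfy $\sum_i\lambda_i^2\le2Q$.

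**Lemma S4.** *Let $T$ be a tree on $k$ vertices, and let $B_a$, $a\in V(T)$, be disjoint nonempty node sets with $|B_a|\le\varepsilon/\rho$, where $\varepsilon\le1$. With $X_T^*$ and $m_T$ as in Algorithm 1,*
$$P_W\big(|X_T^*/m_T-t(T,W)|>(2^k+1)\varepsilon\big)\le2\exp(-\varepsilon^2m_T/4k).$$

*Proof.* The number of copies has mean $m_Tt(T,W)$. Consider two copies that agree exactly on a nonempty proper subset $U$ of $V(T)$. The second has $k-|U|$ new nodes and at least $k-|U|$ new edges. So the expected number of intersecting pairs of distinct copies is at most $2^k\varepsilon m_T$. Deleting one copy from each such pair leaves disjoint copies. Hence $|EX_T^*/m_T-t(T,W)|\le2^k\varepsilon$.

We use the following inequality of McDiarmid and Reed (2006). Let $X$ be a nonnegative function of independent variables, and let $X_i$ be a function of all but the $i$th. If $0\le X-X_i\le1$ and $\sum_i(X-X_i)\le kX$ with $k\ge1$, then
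$$P(|X-EX|\ge x)\le2\exp\{-x^2/(2k(EX+x))\}.$$

Let the $i$th variable consist of $\xi_i$ and the uniform variables that generate $A_{ij}$, $j<i$. Take $X=X_T^*$, and let $X_i$ be the largest number of disjoint copies avoiding node $i$. Then $X_i=X$ for all nodes outside one fixed largest family, so the conditions hold. Take $x=\varepsilon m_T$. ∎

### A.2 Proof of Theorem 1

**Lower bounds.** We may take $M$ deterministic. Choose a pair $(W_0,W_1)$ of index $\tau$.

Let $\tau<\infty$. Suppose $G^+$ has no cycle of length less than $2\tau$ and no perfectly matched tree on $2\tau$ vertices. Then it has no path on $2\tau$ vertices, so it is a forest. By Lemma S3, all its subtrees have matching number less than $\tau$, so it contains no witness.

The absence of a given subgraph is a decreasing event, and decreasing events in independent percolation are positively correlated (Harris, 1960). Lemma S2, (S1) and (S2) therefore give
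$$R(M)\ge\exp\Big\{-CQ^\tau\rho^{2\tau-1}-2\sum_{\ell=3}^{2\tau-1}(2Q\rho^2)^{\ell/2}\Big\}\ge\exp(-CI-CQ\rho^2).$$
Since $Q\rho^2=(I\rho)^{1/\tau}\le1$, we have $Q\rho^2\le\max(I,\rho^{1/\tau})$. This proves the lower bound in (a).

If $\tau=\infty$, every witness contains a cycle. So $1-R(M)\le\sum_{\ell\ge3}(2Q\rho^2)^{\ell/2}$, which gives the lower bound in (b).

**Upper bound in (a).** Choose $\varepsilon$ so that $\varepsilon\le1/(2k)$ and $(2^k+1)\varepsilon<\eta/2$, where $k$ is the largest number of vertices in a tree of $\mathcal T$. Since $o\le N/2$, the sets $B_a$ exist. Every edge of a copy touches $S_0$, so every copy is observed.

As $I\le Q\rho$, the bound is trivial unless $Q\rho$ exceeds a large constant. In that case, for each $T\in\mathcal T$,
$$m_T\ge c\rho^{-1}(Q\rho^2)^{\nu(T)}\ge cI.$$
By Lemma S4, all estimates have error less than $\eta/2$, except with probability $Ce^{-cI}$. By (1), Algorithm 1 then returns the true class.

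**Upper bound in (b).** We use the least cut norm estimator of Borgs et al. (2021). For an $N\times N$ matrix $B$, put $\|B\|_\square=N^{-2}\max_{S,S'}|\sum_{S\times S'}B_{ij}|$. Let $P_{ij}=W(\xi_i,\xi_j)$ for $i\neq j$ and $P_{ii}=0$. Bernstein's inequality and a union bound give
$$P_W(\|A/\rho-P\|_\square>\varepsilon)\le2\cdot4^N\exp(-c\varepsilon^2N^2\rho)\le2e^{-N}$$
when $N\rho$ is large.

Let $\hat P$ be a symmetric matrix with entries in $[0,1]$ that is closest to $A/\rho$ in this norm. View matrices as step graphons. The counting lemma (Lovász, 2012, Lemma 10.23) gives $|t(F,\hat P)-t(F,P)|\le e(F)\|\hat P-P\|_\square$, which is at most $2e(F)\varepsilon$ outside the event above. The bounded differences inequality gives $|t(F,P)-t(F,W)|\le\varepsilon$, except with probability $Ce^{-cN}$. Apply these bounds to a finite separating family from Lemma S1, and select as in Step 3 of Algorithm 1.

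The statement on the critical budget follows, because a design may use less than its budget and $n\rho\to\infty$. ∎

### A.3 Proof of Theorem 2

For two fixed graphons, $R(M)$ is one minus the total variation distance between the laws of the data. It suffices to consider deterministic designs.

**Case 1: $\tau=1$.** Here $Q\asymp1/\rho$. Given $M$, call a node heavy if it has more than $Q^{3/4}$ partners, and light otherwise. There are at most $2Q^{1/4}$ heavy nodes.

Form a nested overlap design $M'$ with the heavy nodes as its overlap. Give each of them as many outside partners as it has light partners in $M$. Replace the light–light pairs by one complete part. After rounding to respect the budget, the pairs of $M$ and $M'$ correspond one to one with the same heavy endpoints. The exceptions number $O(\sqrt Q)$ and include the heavy–heavy pairs.

Use the same $Y$ on corresponding pairs. In both designs, light nodes have $O(Q^{3/4})$ partners. With probability $1-O(\rho\sqrt Q+\rho^2Q^{7/4})$, neither graph $G^+$ contains an exceptional pair or a light node of degree at least two. The correspondence is then an isomorphism between their edge sets, so the signs have the same conditional law under every $W$. Thus $R(M')-R(M)\to0$, uniformly in $M$.

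**Case 2: $\tau\ge2$.** Now $Q\rho\to\infty$ and $Q\rho^2\to0$. Step 1 gives the upper bound for nested designs. Steps 2–5 give the lower bound for all designs.

*Step 1: nested designs attain each finitely supported profile.* For each atom $\delta$ of $\mu$, take $(1-o(1))Q\rho\,\mu(\{\delta\})$ overlap nodes with $N_i=\lfloor\delta/\rho\rfloor$. Take $b=(1-o(1))\sqrt{2\beta Q}$. The overlap contains $O(Q^2\rho^2)=o(Q)$ pairs, so the budget can be met. Label the overlap nodes heavy and the others light. Light nodes have $O(\sqrt Q)=o(1/\rho)$ partners.

Count the components of the observed graph that consist of a skeleton $H$ with marks $\delta$ and with $a_u$ extra light leaves at each heavy vertex $u$. Identify each skeleton with $H$ by a uniformly chosen isomorphism. Up to factors $1+o(1)$, the numbers of possible images are:

- $Q\rho\,\mu(\{\delta_u\})$ for a heavy vertex $u$;
- $\min_{u\sim z}\delta_u/\rho$ for a connector $z$;
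- $\sqrt{2\beta Q}$ for any other light vertex of $H$;
- $\delta_u/\rho$ for an extra leaf at $u$.

Condition on the latent variables of one placement. Each of the $O(1/\rho)$ outside nodes independently avoids it with probability $1-\rho\sum D_W(\xi_u)+O(\rho^2)$, where the sum is over its partners in the placement. So the placement has no further edges with probability $\exp\{-\sum_{u\text{ heavy}}\delta_uD_W(\xi_u)\}+o(1)$. The expected count therefore tends to (2).

The same computation factorizes over node-disjoint placements, and intersecting tuples of placements are a vanishing fraction of all tuples. By the method of factorial moments, any finitely many counts converge to independent Poisson variables. Rules based on finitely many counts approach the risk $\mathcal R(\mu,\beta)$. So the least risk of nested designs has upper limit at most $\mathcal R_*(\theta)$.

*Step 2: the profile of an arbitrary design.* Let $M_n$ have budget $Q$, and pass to a subsequence along which $R(M_n)$ tends to its lower limit. Put $\delta_u=\rho\deg_{M_n}(u)$. Let $\mu_n$ place mass $1/(Q\rho)$ at each positive $\delta_u$. Since $\int\delta\,d\mu_n\le2$, we may assume that $\mu_n\to\mu$ vaguely on $(0,\infty)$.

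For fixed $\varepsilon>0$, the nodes with $\delta_u>\varepsilon$ span only $O(Q^2\rho^2)=o(Q)$ pairs. Hence $\int\delta\,d\mu\le1$. Set $\beta=1-\int\delta\,d\mu$. Below, $\varepsilon$ and $1/\varepsilon$ are never atoms of $\mu$. Choose $\varepsilon_n\to0$ so slowly that
$$\int_{(\varepsilon_n,\varepsilon]}\delta\,d\mu_n\to\int_{(0,\varepsilon]}\delta\,d\mu .$$
Call a node light if $\delta_u\le\varepsilon_n$. There are at most $(\beta+o(1))Q$ light–light pairs.

Fix $L\ge2$ and define an enlarged Poisson process. Its points are $(H,\delta,\sigma,a,a')$, where $\sigma$ gives a sign to each edge of $H$. Writing $W_e$ for the value of $W$ on an edge $e$, its intensity is
$$w(H,d\delta)\;E\Big[\prod_{\sigma_e=+}W_e\prod_{\sigma_e=-}(L-W_e)\prod_{u\text{ heavy}}g_u\Big],\tag{S3}$$
where
$$g_u=p\big(a_u;\delta_uD_W(\xi_u)\big)\,p\big(a_u';\delta_u(L-D_W(\xi_u))\big).$$
Let $\mathcal R_L$ be the risk when this process is observed.

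A point represents a signed tree, namely $H$ with $a_u$ positive and $a_u'$ negative leaves at each heavy $u$. Summing (S3) over all signs, with $k_u=a_u+a'_u$ fixed, gives
$$w(H,d\delta)\,L^{e(H)}\prod_up(k_u;L\delta_u),\tag{S4}$$
which is free of $W$. Given the unsigned tree, the signs have the same law as on a component of $G^+$ of that shape.

*Step 3: a Poisson limit for $G^+$.* Constants in Steps 3 and 4 may depend on $L$ and $\theta$. By (S1), (S2) and Lemma S3, with probability tending to one $G^+$ is a forest whose components have matching number at most $\tau$. Call a tree component *critical* if its matching number equals $\tau$. Given $G^+$, the signs on different components are independent. On trees of smaller matching number they have the same law under $W_0$ and $W_1$.

For a node set $U$, counting the two kinds of subtree in Lemma S3 gives
$$E\,\#\{\text{critical components meeting }U\}\le\frac{C}{Q\rho}\min\Big\{\sum_{u\in U}\delta_u,\ |U|\Big\}.\tag{S5}$$
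So the expected number of critical components is bounded. Those meeting $\{u:\delta_u>1/\varepsilon\}$ contribute at most $C\varepsilon$.

Every edge of a critical component touches a perfectly matched subtree on $2\tau$ vertices, fixed in advance, because its matching is maximum. If all its nodes have $\delta_u\le1/\varepsilon$, a given such subtree has at most $2\tau L/\varepsilon$ further edges in expectation. By Markov's inequality, the expected number of critical components with more than $k$ vertices tends to zero as $k\to\infty$, uniformly in $n$.

For a tree $T$ with $\nu(T)=\tau$, let $X_T$ count the components isomorphic to $T$. Along a further subsequence, $EX_T\to\Lambda(T)$ for every $T$. For finitely many node-disjoint placements, the probability that all are components is the product of the separate probabilities times $1+O(\rho)$. Distinct intersecting placements cannot both be components. By (S5) with $|U|=1$, intersecting tuples contribute $o(1)$ to the product of the means. The factorial moments thus converge, and $(X_T)$ tends in total variation to independent Poisson variables with means $\Lambda(T)$.

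*Step 4: comparison of intensities.* We show that $\Lambda(T)$ is at most the mass that (S4) gives to trees isomorphic to $T$.

Discard placements that use a node with $\delta_u\in(\varepsilon_n,\varepsilon]$ or $\delta_u>1/\varepsilon$. By (S5), their limiting contribution tends to zero with $\varepsilon$. Call nodes with $\delta_u\in(\varepsilon,1/\varepsilon]$ heavy. Each remaining placement labels the vertices of $T$. Suppose there are $h$ heavy vertices, and the light components with at least one edge have $k$ vertices and matching number $j$ in total.

There are $O((Q\rho)^h)$ choices for the heavy images. Given these, a light vertex $z$ with no light neighbour has at most $\min_{u\sim z}\delta_u/\rho$ images. For the other light vertices, place a maximum matching first and then the unmatched vertices. This gives at most
$$\big((2\beta+o(1))Q\big)^j(\varepsilon_n/\rho)^{k-2j}$$
choices. A placement is a component with probability $(1+o(1))(L\rho)^{e(T)}\exp(-L\sum_{u\text{ heavy}}\delta_u)$. The labelling therefore contributes
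$$O\big(\rho^{-1}(Q\rho^2)^{h+j}\varepsilon_n^{\,k-2j}\big).$$

The heavy vertices and a smallest cover of the light forest together cover $T$, so $h+j\ge\tau$. Only labellings with $h+j=\tau$ and $k=2j$ survive in the limit. These are skeletons $H$ with some number $k_u$ of extra light leaves at each heavy $u$. Summing over labellings with weight $1/|\mathrm{Aut}\,T|$ is the same as summing over $(H,(k_u))$ with weight $1/(|\mathrm{Aut}\,H|\prod_uk_u!)$. The bounds above then give (S4), and letting $\varepsilon\to0$ proves the claim.

The limit in Step 3, with its signs, can thus be generated from the process (S3) by forgetting marks and deleting points at random, without knowing $W$. Since revealing $G^+$ cannot increase the risk,
$$\liminf R(M_n)\ge\mathcal R_L\quad\text{for every }L\ge2.\tag{S6}$$

*Step 5: negative edges carry no information as $L\to\infty$.* Constants here do not depend on $L$. Let $\Delta$ denote the value under $W_1$ minus the value under $W_0$. The total variation distance between Poisson processes with intensities $\lambda_0,\lambda_1$ is at most both $\int|\lambda_0-\lambda_1|$ and $\{\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2\}^{1/2}$.

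Delete an edge from a skeleton and attach any leaves to its heavy vertices. Cover each of the two components by its heavy vertices and a smallest cover of its light forest. The two sizes sum to at most $\tau$. If one size is zero, that component is a light leaf of $H$. This leaf belonged to a perfectly matched light component, so the other size is $\tau-1$. In every case, both components have matching number less than $\tau$.

Attaching leaves at $u$ inserts powers of $D_W(\xi_u)$. By polynomial approximation,
$$\Delta E\Big[\prod_{e\in E'}W_e\prod_ug_u\Big]=0\quad\text{for every proper subset }E'\text{ of }E(H).$$
Expand the factors $L-W_e$ in (S3). For every $\sigma$, the difference of the two expectations is then $\pm\Gamma$, where
$$\Gamma=\Delta E\Big[\prod_{e\in E(H)}W_e\prod_ug_u\Big].$$

We claim that
$$\prod_{z\text{ connector}}\min_{u\sim z}\delta_u\ \sum_{a,a'}|\Gamma|\le C\prod_{u\text{ heavy}}\delta_u.\tag{S7}$$
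Put $g_u^0=p(a_u;0)p(a_u';L\delta_u)$, which is free of $\xi$ and $W$. We have $\sum_{a_u,a'_u}|g_u-g_u^0|\le\min(2,4\delta_u)$. Expand $\prod_u\{g_u^0+(g_u-g_u^0)\}$, and consider the term in which a set $U$ of heavy vertices takes the second summand.

By polynomial approximation again, this term vanishes unless $H$, with leaves attached at $U$, has a matching of size $\tau$. Such a matching pairs every vertex of the cover of size $h+j$ with a vertex outside that cover. The $j$ light cover vertices use up the perfectly matched light components. So the heavy vertices outside $U$ are matched to distinct connectors.

All connectors can also be matched to distinct heavy neighbours: root $H$ and give each connector one of its children. In a bipartite graph, if one matching covers a set on the left and another covers a set on the right, then some matching covers both sets (Mendelsohn and Dulmage, 1958). Take such a matching between heavy vertices and connectors. Bound the minimum at each connector by the $\delta_u$ of its partner. Each unmatched heavy vertex is in $U$ and supplies a factor at most $4\delta_u$. Each matched one supplies a factor at most $2$. This proves (S7).

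Now split the process (S3) into three independent parts.

- *Points with some $\delta_u\notin[\varepsilon,1/\varepsilon]$.* By (S7), their two intensities differ in $L^1$ by at most $\gamma(\varepsilon)=C\int_{\delta\notin[\varepsilon,1/\varepsilon]}\delta\,d\mu$. This tends to zero with $\varepsilon$, uniformly in $L$. On the remaining marks, $w$ has finite mass.
- *Remaining points with a negative skeleton edge.* Since $L-W_e\ge(L-1)W_e$, the sum of the two expectations in (S3) is at least $(L-1)|\Gamma|$. Hence $\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2\le\int|\lambda_0-\lambda_1|/(L-1)\le C/(L-1)$.
- *Remaining points with all skeleton edges positive.* Replacing $p(a'_u;\delta_u(L-D_W))$ by $p(a'_u;L\delta_u)$ changes each intensity by $o(1)$ in $L^1$ as $L\to\infty$. After this change $a'$ is uninformative, and $(H,\delta,a)$ has intensity (2).

Let $\mu_\varepsilon$ be the restriction of $\mu$ to $[\varepsilon,1/\varepsilon]$. Letting $L\to\infty$ in (S6) gives
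$$\liminf R(M_n)\ge\mathcal R(\mu_\varepsilon,\beta)-\gamma(\varepsilon).$$

Finally, round the marks down to a fine finite grid. This gives a finitely supported profile. On $[\varepsilon,1/\varepsilon]^h$, the density of (2) with respect to $\mu^{\otimes h}$ is uniformly continuous in $\delta$, in the $\ell^1$ norm over $a$. So evaluating it at the rounded marks changes the risk by an arbitrarily small amount, and the exact marks are then uninformative given the rounded ones. Hence $\mathcal R(\mu_\varepsilon,\beta)\ge\mathcal R_*(\theta)$. Letting $\varepsilon\to0$ completes the proof. ∎

### A.4 Proof of Theorem 3

In a union of disjoint complete subnetworks, every node has at most $\sqrt{2Q}$ partners. A tree on $v$ vertices therefore has at most $(2Q)^{v/2}$ embeddings. Suppose $Q=o(\rho^{-2+2/v})$. By this bound and (S2), with probability tending to one $G^+$ is a forest whose components have fewer than $v$ vertices. Lemma S2, applied to a pair attaining $v$, shows that the risk tends to one.

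Conversely, suppose $Q\rho^{2-2/v}\to\infty$. Examine one subnetwork on $N=\lfloor\min(\sqrt Q,1/\rho)\rfloor$ nodes. By Lemma S1, finitely many trees with at most $v$ vertices separate the classes. Apply Lemma S4 to them with every $|B_a|=\lfloor\varepsilon N\rfloor$. Then $m_T\ge cN^v\rho^{v-1}\to\infty$, so the risk tends to zero. ∎

### A.5 Proof of Theorem 4

**Lower bounds.** We may assume that no pair is examined twice. The number of edges of $G^+$ is stochastically at most $\mathrm{Binomial}(Q,\rho)$. If $Q\rho\to0$, then $G^+$ is empty with probability tending to one, and Lemma S2 applies.

Now let $Q^2\rho^3\to0$. Call an edge of $G^+$ found in round $l$ *bad* if each of its endpoints meets another edge of $G^+$ by the end of round $l$. Given the earlier rounds, $Y_{ij}$ is independent of the other $Y$ variables in its batch. At most $2e(G^+)$ nodes ever meet an edge. Therefore
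$$E\,\#\{\text{bad edges}\}\le\rho\,E\binom{2e(G^+)}2\le2\rho(Q^2\rho^2+Q\rho)\to0.$$

Suppose no edge is bad. Then $G^+$ has no cycle, because an edge of a cycle found in its latest round would be bad. Also, the interior edges of any path present after round $l$ were present after round $l-1$. By induction, paths have at most $2r$ edges. So every connected subgraph is a tree of radius at most $r$. If some pair has no witness of this kind, Lemma S2 shows that the risk tends to one.

**Upper bound at $\rho^{-1}$.** By Lemma S1, finitely many trees of radius at most some finite $r'\le r$ separate the classes. Root each at a centre. Let $Q\rho\to\infty$, and reduce $Q$ if necessary so that $Q\le n/2$.

Take $\lfloor Q\rho/2r'\rfloor$ root nodes. In each of $r'$ rounds, pair every node of the latest generation with its own set of $\lfloor1/\rho\rfloor$ unused nodes. The neighbours found form the next generation. The resulting trees are independent. Each is dominated by $r'$ generations of a branching process with $\mathrm{Binomial}(\lfloor1/\rho\rfloor,\rho)$ offspring. By Chebyshev's inequality, the budget suffices with probability tending to one, and we stop if it does not.

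The number of root-preserving embeddings of $T$ in one explored tree has mean $t(T,W)+o(1)$ and bounded variance, uniformly in $W$. Averaging over the roots estimates the separating densities consistently.

**Upper bound at $\rho^{-3/2}$.** Define
$$W^{(3)}(x,y)=\iint W(x,z)W(z,z')W(z',y)\,dz\,dz'.$$
The density $t(F,W^{(3)})$ equals the density under $W$ of the graph obtained by replacing each edge of $F$ with a path of length three. So $W\mapsto W^{(3)}$ is continuous.

This map is also injective. Two graphons have the same densities exactly when their pullbacks by some measure-preserving maps of $[0,1]$ agree almost everywhere (Borgs, Chayes and Lovász, 2010). Pullback commutes with the map, and a self-adjoint operator is determined by its cube. The images of the two classes are thus compact and disjoint. By Lemma S1, it suffices to estimate finitely many densities of $W^{(3)}$.

Let $Q\rho^{3/2}\to\infty$. Take $s$ root nodes and put $m=\lceil s\rho^{-3/2}\rceil$. In round one, pair each root with its own set of $m$ nodes. In round two, examine all pairs among the neighbours found. This uses $s(m+1)$ nodes and $sm+O_p(s^4/\rho)$ pairs. Both are within the limits, with probability tending to one, if $s\to\infty$ slowly enough.

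For distinct roots $a,b$, let $V_{ab}$ be the number of edges between their neighbour sets, divided by $m^2\rho^3$. Given $\xi_a$ and $\xi_b$, two of the paths counted are independent unless they share an inner node. Hence
$$E[V_{ab}\mid\xi_a,\xi_b]=W^{(3)}(\xi_a,\xi_b),\qquad\operatorname{Var}(V_{ab}\mid\xi_a,\xi_b)\le\frac1{m^2\rho^3}+\frac2{m\rho}\to0.$$
The matrix with off-diagonal entries $\min(V_{ab},1)$ and zero diagonal therefore approaches $(W^{(3)}(\xi_a,\xi_b))$ in average absolute difference. Since $s\to\infty$, its densities converge in probability to those of $W^{(3)}$, uniformly in $W$. ∎

### A.6 Proof of Proposition 1

(a) The trees of matching number one are the stars. Their densities are the moments of the bounded variable $D_W(\xi)$, which determine its law. Under an SBM with at most $K$ communities, this law has at most $K$ support points.

(b) Write $D=X^\top EX$ for the degree function. An edge with $a$ leaves at one end and $b$ leaves at the other has matching number at most two. Its density is $E[XD^a]^\top E[XD^b]$. By the nonsingularity assumption and polynomial approximation, the vectors $E[XD^a]$, $a\ge0$, span $\mathbb R^d$. So the array of these densities has rank $d$. Under a smaller dimension its rank is less than $d$, which gives $\tau\le2$. The one-dimensional RDPG with position $X^\top EX/\|EX\|$ has the same degree function, so $\tau\ge2$ by (a).

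(c) Summing out the community labels leaf by leaf gives $t(T,W)=b^{e(T)}\prod_aE\psi^{\deg(a)}$ in both models, where $\psi$ is the degree parameter.

(d) Fix $k\ge1$ and put $m=2k-1$. Let $F_0$ be the disjoint union of two paths on $m$ vertices. Let $F_1$ be the disjoint union of paths on $m-1$ and $m+1$ vertices. Use their adjacency matrices as the connectivity matrices of SBMs with $2m$ equal communities.

The number of homomorphisms from a tree $T$ to the path on $m$ vertices is $\sum_f(m-\operatorname{range}f)_+$. Here $f$ runs over integer functions on $V(T)$ that change by $\pm1$ along each edge, taken up to translation, and $\operatorname{range}f=\max f-\min f$. Taking a second difference in $m$ shows that $T$ is a witness exactly when some $f$ has range $m$.

A tree with $\nu(T)<k$ has diameter at most $2k-2<m$, so it is not a witness. The path with $m$ edges is a witness and has matching number $k$. The index is therefore $k$. ∎
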